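# The Oracle Complexity of Deterministic Coordinate Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated randomized coordinate descent halves the optimality gap of a strongly convex function of $n$ variables using $O(n\sqrt\kappa)$ partial derivatives, where $\kappa$ is the coordinate condition number. No deterministic method is known to match this rate. We show that none can for $\kappa\ll n^2$: up to logarithmic factors, the deterministic complexity is $\min\{n^{3/2}\sqrt\kappa,\,n^2\}$ for every $\kappa\ge2$. The lower bound allows arbitrary query points, adaptive choice of coordinates and exact function values. We then consider blocks with different condition numbers $\kappa_1\ge\dots\ge\kappa_n$. For large blocks, we prove that $\Omega(\max_j j^{3/2}\sqrt{\kappa_j}\,\log\frac1\varepsilon)$ block gradients are necessary. We also give a deterministic method, NestedCD, that attains this bound up to a factor $n^{o(1)}$ and improves polynomially on previous deterministic guarantees.

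## 1 Introduction

Coordinate methods are a standard tool for training linear models, kernel machines and models whose features are held by different parties. They are attractive when one block of the gradient costs much less than the whole gradient. Their best guarantees come from choosing blocks at random, although implementations often use a fixed order. This paper asks what can be guaranteed without randomness.

We consider the problem
$$
\min_{x\in\mathbb R^d} f(x),\qquad x=(x^{(1)},\dots,x^{(n)}), \tag{1}
$$
where the coordinates are divided into $n$ blocks. We write $\nabla_i f$ for block $i$ of the gradient and $f_*$ for the optimal value. The following assumption is in force throughout.

**Assumption 1.** The function $f$ is differentiable and $\mu$-strongly convex. For every $x$ and every $h$ supported on block $i$,
$$
f(x+h)\le f(x)+\langle\nabla f(x),h\rangle+\tfrac{L_i}{2}\|h\|^2 .
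$$
The condition numbers $\kappa_i:=L_i/\mu$ satisfy $\kappa_1\ge\dots\ge\kappa_n\ge2$.

**Randomized methods.** Following Nesterov (2012) and Lee and Sidford (2013), Allen-Zhu et al. (2016) and Nesterov and Stich (2017) showed that
$$
O\Bigl(\sum_{i=1}^n\sqrt{\kappa_i}\,\log\tfrac1\varepsilon\Bigr) \tag{2}
$$
block gradients reduce the expected gap by a factor $\varepsilon$. Their methods sample block $i$ with probability proportional to $\sqrt{L_i}$.

**Deterministic methods.** Cyclic methods and their accelerated versions have been studied by Beck and Tetruashvili (2013) and Lin et al. (2023), among others. Their worst-case guarantees under Assumption 1 are weaker than (2). Sun and Ye (2021) proved that cyclic coordinate descent can be slower than its randomized counterpart by a factor of order $n^2$. That result concerns one algorithm and does not exclude a better deterministic one.

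For two blocks a better one exists: Kovalev et al. (2022) use only $O(\sqrt{\kappa_i}\log\frac1\varepsilon)$ gradients of block $i$. Gasnikov et al. (2026, Section 14.4) survey this separation of complexities across blocks.

For finite sums, Woodworth and Srebro (2016) proved a gap between deterministic and randomized methods. Their argument needs more dimensions than queries, whereas coordinate descent makes many more queries than there are dimensions. *As far as we know, it has remained open whether any deterministic method can match (2), and what the best deterministic rate is when there are many blocks.*

## 2 Contributions

**Randomization is necessary.** For scalar coordinates with a common condition number $\kappa$, halving the gap deterministically takes
$$
\widetilde\Theta\bigl(\min\{n^{3/2}\sqrt\kappa,\;n^2\}\bigr)
$$
queries (Theorem 1 and Corollary 1). Both terms are attained by methods that only use full gradients. In the worst case, therefore, a deterministic algorithm gains at most logarithmic factors from access to individual coordinates.

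**Example 1.** Let $\kappa=2$. Plain randomized coordinate descent halves the expected gap within $2n$ queries. Every deterministic method needs $\Omega(n^{3/2}/\log n)$.

**Hiding directions in low dimension.** The hard function is a smoothed maximum of shifted pieces, as in Nemirovski (1994) and Guzmán and Nemirovski (2015). Each piece contains a hidden direction. As in Woodworth and Srebro (2016), the adversary works in rounds and places new information where the algorithm has not just looked.

The difficulty is that hidden directions cannot be orthogonal to all past queries. Near-orthogonality alone sustains about $d^{1/3}$ rounds (Nemirovski, 1994). For nonsmooth functions, the wall function of Bubeck et al. (2019) sustains about $d^{1/2}$. We need almost $d$ rounds, together with small coordinate curvature. To obtain both, we split each query as $x=y+(x-y)$ by partial minimization. Polyhedral walls of decreasing slope absorb accidental correlations with $y$, and concave corrections absorb those with $x-y$.

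**Unequal blocks.** For general condition numbers, the relevant quantity is
$$
\mathcal C:=\max_{1\le j\le n} j^{3/2}\sqrt{\kappa_j}.
$$
For large blocks we prove a lower bound $\Omega(\mathcal C\log\frac1\varepsilon)$, even on quadratics (Theorem 2). NestedCD uses $n^{o(1)}\mathcal C\log\frac1\varepsilon$ queries on every function satisfying Assumption 1 (Theorem 4). It visits poorly conditioned blocks more often, following a schedule fixed in advance.

**What remains open.** Our bounds for equal scalar blocks leave a logarithmic gap. Those for unequal large blocks leave a factor $2^{O(\sqrt{\log n})}$, and the constants in NestedCD are too large for practical use. For blocks that are both small and unequal, we obtain matching bounds only in the regime described in Section 6.

## 3 Preliminaries

**Definition 1 (Deterministic complexity).** A query is a pair $(x,i)$, and its answer is $(f(x),\nabla_i f(x))$. A deterministic algorithm chooses each query, and finally an output $\hat x$, as an arbitrary function of the previous answers. It knows $\mu$, the $L_i$ and the block sizes. We denote by $N(\varepsilon)$ the least number of queries with which some deterministic algorithm guarantees
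$$
f(\hat x)-f_*\le\varepsilon\,(f(0)-f_*) \tag{3}
$$
for all $f$ satisfying Assumption 1.

The next lemma allows several blocks to be treated as one.

**Lemma 1 (Nesterov, 2012).** If $h$ is supported on a set $G$ of blocks, then
$$
f(x+h)\le f(x)+\langle\nabla f(x),h\rangle+\tfrac12\Bigl(\sum_{i\in G}L_i\Bigr)\|h\|^2 .
$$

A full gradient costs $n$ queries. The accelerated gradient method and the center-of-gravity method therefore give, for $\varepsilon\le\frac12$,
$$
N(\varepsilon)=O\Bigl(n\sqrt{\textstyle\sum_i\kappa_i}\,\log\tfrac1\varepsilon\Bigr)
\quad\text{and}\quad
N(\varepsilon)=O\Bigl(nd\,\log\tfrac{\sum_i\kappa_i}{\varepsilon}\Bigr). \tag{4}
$$
The supplementary material contains all proofs.

## 4 Theory for equal smoothness constants

Our main lower bound holds for blocks of every size.

**Theorem 1.** Suppose there are $n\ge16$ blocks, each of dimension $b$ and condition number $\kappa\ge2$, and let $d=nb$. Then
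$$
N(\tfrac12)\ \ge\ \Bigl\lfloor\frac n{16}\Bigr\rfloor\cdot\Bigl\lfloor\frac{\min\{\sqrt{n\kappa},\,d\}}{140\ln d}\Bigr\rfloor .
$$

Taking $b=1$ and combining with (4) gives the complexity for scalar coordinates.

**Corollary 1.** There are absolute constants $c,C>0$ such that, for $b=1$, all sufficiently large $n$ and all $\kappa\ge2$,
$$
\frac{c}{\ln n}\min\{n^{3/2}\sqrt\kappa,\ n^2\}\ \le\ N(\tfrac12)\ \le\ C\min\{n^{3/2}\sqrt\kappa,\ n^2\ln(n\kappa)\}.
$$

**Comparison with randomized methods.** For $2\le\kappa\le n$, the deterministic complexity exceeds (2) by a factor $\Omega(\sqrt n/\log n)$. A polynomial gap persists for $\kappa\le n^{2-\alpha}$, with any fixed $\alpha>0$.

**Comparison with cyclic lower bounds.** The bound of Sun and Ye (2021) is specific to cyclic coordinate descent. Theorem 1 also covers momentum, adaptive orders, line searches and unlimited memory, provided that every oracle answer is counted.

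## 5 Theory for arbitrary smoothness constants

When the blocks are large, a quadratic construction removes the logarithmic loss and captures the dependence on $\varepsilon$.

**Theorem 2.** Let $0<\varepsilon<\frac12$, and let every block have dimension at least $2(N+n)$. If a deterministic algorithm with $N$ queries guarantees (3) for all quadratics satisfying Assumption 1, then
$$
N\ge\frac{\mathcal C}{16}\ln\frac1{2\varepsilon}.
$$

For equal condition numbers and $\varepsilon\le\frac14$, this matches the first bound in (4) up to an absolute constant. For unequal ones the two bounds can differ by a factor of order $n$, so a new algorithm is needed.

**The method.** Partition the blocks into groups $G_1,\dots,G_r$. Choose scales satisfying
$$
\lambda_0=\mu,\qquad \lambda_k/\lambda_{k-1}\in\{4,16,64,\dots\},\qquad \lambda_k\ge\sum_{i\in G_k}L_i\quad(1\le k\le r). \tag{5}
$$
Let $\mathcal X_k$ be the subspace of vectors supported on $G_k\cup\dots\cup G_r$, and let $\nabla_{\ge k}F$ be the projection of $\nabla F$ onto $\mathcal X_k$.

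**Algorithm 1 (NestedCD).** Start at $x=0$. Repeat $\lceil\log_2\frac1\varepsilon\rceil$ times the update $x\leftarrow\mathrm{Acc}_1(f,x,6\sqrt{\lambda_1/\mu})$, using the following routines.

$\mathrm{Step}_k(F,y)$:

1. Set $w=\mathrm{Prox}_{k+1}(F,y)$ if $k<r$, and $w=y$ if $k=r$.
2. Compute $g=\nabla_{\ge k}F(w)$, and let $g'$ be its part on $G_k$.
3. Set $x=w-g'/(4\lambda_k)$ and return $(x,g,w)$.

$\mathrm{Acc}_k(F,x_0,K)$:

1. Set $z_0=x_0$.
2. For $j=1,\dots,K$, set
$$
y_j=\tfrac{j-1}{j+1}x_{j-1}+\tfrac2{j+1}z_{j-1},\qquad (x_j,g_j,\cdot)=\mathrm{Step}_k(F,y_j),\qquad z_j=z_{j-1}-\tfrac{j}{8\lambda_k}g_j .
$$
3. Return $x_K$.

$\mathrm{Prox}_k(F,y)$:

1. Set $F_0=F$, $u_0=y$ and $\nu_j=4^{j-1}\lambda_{k-1}$. Let $J$ satisfy $\nu_J=\lambda_k$.
2. For $j=1,\dots,J$, set
$$
F_j=F_{j-1}+\tfrac{\nu_j}2\|\cdot-u_{j-1}\|^2,\qquad u_j=\mathrm{Acc}_k\bigl(F_j,u_{j-1},256\sqrt{\lambda_k/\nu_j}\bigr).
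$$
3. Return the point $w$ produced by $\mathrm{Step}_k(F_J,u_J)$.

The routine Step follows the two-block step of Kovalev et al. (2022), with a relative-error condition of the type used by Monteiro and Svaiter (2013). To nest this step, we must find small gradients using only the step itself. Prox does so by recursive regularization (Allen-Zhu, 2018; Lan et al., 2023), and loses only a constant factor per level.

**Theorem 3.** Under (5), Algorithm 1 guarantees (3). It queries each block of $G_k$ at most
$$
512^k\sqrt{\lambda_k/\mu}\;\bigl\lceil\log_2\tfrac1\varepsilon\bigr\rceil
$$
times.

Grouping the blocks by the rank of their condition numbers brings the total close to Theorem 2.

**Theorem 4.** For $n\ge2$ and blocks of any dimensions, there are explicit groups and scales for which Algorithm 1 makes at most
$$
2^{13+6\sqrt{\log_2 n}}\;\mathcal C\,\bigl\lceil\log_2\tfrac1\varepsilon\bigr\rceil
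$$
queries.

**Comparison with randomized methods.** The definition of $\mathcal C$ gives
$$
\mathcal C\le\Bigl(\sum_i\kappa_i^{1/3}\Bigr)^{3/2}\le(1+\ln n)^{3/2}\,\mathcal C .
$$
The randomized bound (2) is the $\ell_1$ norm of the vector $(\sqrt{\kappa_i})_i$. For large blocks, the deterministic complexity is its $\ell_{2/3}$ quasi-norm, up to $n^{o(1)}$.

**Comparison with deterministic methods.** Take $\kappa_j=2(n/j)^3$ and omit the factor $\log\frac1\varepsilon$. The guarantee for the accelerated gradient method is of order $n^{5/2}$. The method of Kovalev et al. (2022), applied to the best division into two groups, gives $n^2$. NestedCD gives $n^{3/2+o(1)}$, which nearly matches even (2).

## 6 Extensions

**A fixed number of blocks.** Put each block in its own group, in increasing order of $L_i$, and take the smallest scales allowed by (5). By induction, $\lambda_k\le4^kL_i$ for the block $i\in G_k$. By Theorem 3, block $i$ is queried at most $1024^n\sqrt{\kappa_i}\lceil\log_2\frac1\varepsilon\rceil$ times. This extends the two-block separation to any fixed number of blocks. Kovalev and Borodich (2024) proved a separation with an exponential constant for a different oracle, namely full gradients of the terms of a sum.

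**Scalar coordinates with unequal constants.** Apply Theorem 1 to the first $j\ge16$ coordinates and use $\frac\mu2\|\cdot\|^2$ on the others. This gives
$$
N(\tfrac12)\ge\Bigl\lfloor\frac j{16}\Bigr\rfloor\Bigl\lfloor\frac{\min\{\sqrt{j\kappa_j},\,j\}}{140\ln j}\Bigr\rfloor .
$$
At constant accuracy, Theorem 4 is therefore optimal up to $n^{o(1)}$ for scalar coordinates whenever the maximum defining $\mathcal C$ is attained at an index with $\kappa_j\le j$.

# Supplementary Material

## A Basic facts

**Chain rule.** Let $S:\mathbb R^k\to\mathbb R$ be convex, differentiable and nondecreasing in each argument, and let $a_1,\dots,a_k$ be finite convex functions. Then $\partial(S\circ a)(y)=\sum_j\pi_j\,\partial a_j(y)$ with $\pi=\nabla S(a(y))$ (Hiriart-Urruty and Lemaréchal, 2001, Section D.4.3).

**Touching from above.** Suppose a finite convex function $g$ satisfies $g\le\phi$, with equality at a point $x$ where $\phi$ is differentiable. Every subgradient of $g$ at $x$ then equals $\nabla\phi(x)$. Hence $g$ is differentiable at $x$ with this gradient.

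**Uniform vectors.** Let $v$ be uniform on the unit sphere of an $m$-dimensional subspace with orthogonal projector $Q$. The $2k$-th moment of a coordinate of $v$ in that subspace is $(2k-1)!!/\prod_{l<k}(m+2l)\le(2k-1)!!/m^k$. Consequently,
$$
\mathbb E\,e^{\langle v,u\rangle}\le e^{\|Qu\|^2/(2m)}. \tag{6}
$$

**Proof of Lemma 1.** Let $\Lambda=\sum_{i\in G}L_i$ and $p_i=L_i/\Lambda$, and let $h_i$ be the part of $h$ on block $i$. Convexity gives $f(x+h)\le\sum_i p_if(x+h_i/p_i)$. Apply Assumption 1 to each term. The quadratic terms sum to $\frac\Lambda2\|h\|^2$. ∎

**Proof of (4).** By Lemma 1, $f$ is $\Lambda$-smooth with $\Lambda=\sum_iL_i$. The first bound is then the rate of the accelerated gradient method (Nesterov, 2004).

For the second, let $R=\|\nabla f(0)\|/\mu$. The ball of radius $R$ about zero contains the minimizer, and $f-f_*\le2\Lambda R^2$ on this ball. Also $f(0)-f_*\ge\mu^2R^2/(2\Lambda)$. After $t$ gradients, the center-of-gravity method has error at most $4\Lambda R^2(1-1/e)^{t/d}$ (Bubeck, 2015, Theorem 2.1), and the bound follows. ∎

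## B Proof of Theorem 1

By scaling, assume $\mu=1$. Set
$$
q=\Bigl\lfloor\frac n{16}\Bigr\rfloor,\qquad T=\Bigl\lfloor\frac{\min\{\sqrt{n\kappa},d\}}{140\ln d}\Bigr\rfloor .
$$
There is nothing to prove if $T=0$. Otherwise, define
$$
s^2=\frac{12\ln d}{d},\qquad \delta=\frac1{24T^2},\qquad \eta=\frac{s^2}{\delta},\qquad \sigma_k=s\sqrt{T-k}.
$$
We will use $\ln d\ge2$, $T\le d/4$ and $s^2T\le\frac12$.

Fix a deterministic algorithm that makes fewer than $qT$ queries. After it stops, let it repeatedly query its output $\hat x$ until there are exactly $qT$ queries. Divide these into $T$ rounds of length $q$. The point $\hat x$ is then queried in round $T$.

### B.1 Two lemmas

Let $\Delta_k$ be the set of probability vectors in $\mathbb R^T$ supported on the first $k$ coordinates. Define
$$
\omega(\pi)=\sum_{j=1}^T\bigl(\pi_j+\tfrac1T\bigr)\ln\bigl(\pi_j+\tfrac1T\bigr)-\omega_0,\qquad
S_k(a)=\max_{\pi\in\Delta_k}\Bigl\{\sum_{j\le k}\pi_ja_j-\frac{\delta}{4\ln d}\,\omega(\pi)\Bigr\},
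$$
where the constant $\omega_0$ makes $\omega$ vanish at the vertices of $\Delta_T$.

**Lemma 2 (Smoothed maximum).** The function $S_k$ is convex, nondecreasing and differentiable. Its gradient is the unique maximizer $\pi(a)$. Moreover:

1. $\|\pi(a)-\pi(a')\|_1\le\frac{8\ln d}{\delta}\|a-a'\|_\infty$.
2. $\max_{j\le k}a_j\le S_k(a)\le\max_{j\le k}a_j+\delta/4$.
3. If $a_j\le a_k-\delta/2$ for all $j>k$, then $S_T(a)=S_k(a_1,\dots,a_k)$, with the same maximizer.

*Proof.* By Cauchy–Schwarz, $\sum_jh_j^2/(\pi_j+1/T)\ge\frac12\|h\|_1^2$. Thus $\omega$ is $\frac12$-strongly convex in the $\ell_1$ norm. This gives uniqueness, differentiability and item 1. Convexity and monotonicity follow from the definition.

On $\Delta_T$, any two partial derivatives of $\omega$ differ by at most $\ln(T+1)\le\ln d$. Hence $-\ln d\le\omega\le0$, which gives item 2.

If $\pi_j>0$ at the maximizer for $S_T$, then moving mass from $j$ to $k$ cannot increase the objective. Therefore $a_j\ge a_k-\delta/4$. Under the hypothesis of item 3, the maximizer thus lies in $\Delta_k$. ∎

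**Lemma 3 (Choosing a direction).** Let $E$ be a subspace of dimension at least $d/2$, with orthogonal projector $Q$. Let $U$ contain at most $d^2$ vectors. Let $Z$ be a finite family in the unit ball, with weights $\phi_z>0$, and let $\tau>0$. There is a unit vector $v\in E$ such that
$$
\langle v,u\rangle\le s\|Qu\|\quad\text{for all }u\in U,
\qquad
\sum_{z\in Z}\phi_ze^{-\tau\langle v,z\rangle}\le\bigl(1+\tfrac2d\bigr)e^{\tau^2/d}\sum_{z\in Z}\phi_z .
$$

*Proof.* Draw $v$ uniformly from the unit sphere of $E$. By (6) and Chernoff's bound, each inequality of the first kind fails with probability at most $e^{-ds^2/4}=d^{-3}$. By (6) and Markov's inequality, the last one fails with probability at most $d/(d+2)$. The total is at most $1/d+d/(d+2)<1$. ∎

### B.2 The adversary

At the start of round $k$, the adversary has orthonormal vectors $v_1,\dots,v_{k-1}$ and functions $a_1,\dots,a_{k-1}$ of $(x,y)\in\mathbb R^d\times\mathbb R^d$. Each function is jointly convex, differentiable in $x$ and strongly convex in $y$. For these functions, $\nabla_i$ means block $i$ of the gradient in $x$.

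Let $P_k$ be the projector onto $\{v_1,\dots,v_{k-1}\}^\perp$, and define
$$
\tilde a_k(x,y)=\eta\|x-y\|^2+\sigma_k\|P_ky\|-k\delta,\qquad H_k=S_k(a_1,\dots,a_{k-1},\tilde a_k).
$$

**Answering a query.** Given $(x,i)$, let $y$ be the unique minimizer of $H_k(x,\cdot)$, and let $\pi$ be the corresponding gradient of $S_k$. By the chain rule, there is a subgradient $z$ of $\|P_k\cdot\|$ at $y$ with
$$
0\in\sum_{j<k}\pi_j\,\partial_ya_j(x,y)+\pi_k\bigl(2\eta(y-x)+\sigma_kz\bigr). \tag{7}
$$
It satisfies
$$
P_kz=z,\qquad\|z\|\le1,\qquad\langle z,y\rangle=\|P_ky\|. \tag{8}
$$
The adversary records $(x,y,z)$ and answers with the value and block gradient
$$
\tfrac12\|x\|^2+H_k(x,y),\qquad
x^{(i)}+\sum_{j<k}\pi_j\nabla_ia_j(x,y)+2\eta\pi_k(x-y)^{(i)}. \tag{9}
$$

**Closing a round.** Let $Z_k$ consist of the $q$ vectors $z$ recorded in round $k$. Let $E_k$ be the subspace of vectors that

- are orthogonal to $v_1,\dots,v_{k-1}$;
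- are orthogonal to every $x$, $y$ and $z$ recorded in round $k$;
- vanish on every block queried in round $k$.

Its codimension is at most $T+3q+qb\le d/2$. Let $Q_k$ be its orthogonal projector.

Choose $v_k\in E_k$ by Lemma 3, with $\tau=ds/(2\sqrt T)$. For $U$, take the signed standard basis vectors, together with $y$ and $x-y$ for all queries of earlier rounds. There are at most $2d+2qT\le d^2$ of these. For $Z$, take the vectors of $Z_1,\dots,Z_{k-1}$, with weights $\phi_z=\exp(-\tau\langle z,v_1+\dots+v_{k-1}\rangle)$.

Define the correction
$$
c_k(e)=\max_{u\in E_k,\ \|u\|\le s}\Bigl\{\langle u,e\rangle-\frac{\|u\|^2}{2\eta}\Bigr\}.
$$
Its gradient is the projection of $\eta e$ onto the ball of radius $s$ in $E_k$. This gradient is $\eta$-Lipschitz and has norm at most $s$. Both $c_k$ and $\nabla c_k$ vanish when $Q_ke=0$. Taking $u$ of length $s$ along $Q_ke$ gives
$$
c_k(e)\ge s\|Q_ke\|-\delta/2. \tag{10}
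$$

The new piece is
$$
a_k(x,y)=\eta\|x-y\|^2-c_k(x-y)+\langle v_k,x\rangle+\sigma_k\max_{z\in Z_k}\langle z,y\rangle-k\delta .
$$
Since $\eta\|\cdot\|^2-c_k$ is $\eta$-strongly convex, $a_k$ has the properties required for the next round.

**The final function.** After round $T$, set
$$
H=S_T(a_1,\dots,a_T),\qquad f(x)=\tfrac12\|x\|^2+\min_yH(x,y).
$$

### B.3 The function satisfies Assumption 1

The function $H$ is jointly convex and strongly convex in $y$. Thus $g(x)=\min_yH(x,y)$ is finite and convex, and $f$ is $1$-strongly convex. If $y$ attains the minimum at $x$, then $H(\cdot,y)$ touches $g$ from above at $x$. Therefore
$$
\nabla g(x)=\nabla_xH(x,y). \tag{11}
$$

Fix $y$ and put $\bar a_j(x)=a_j(x,y)-\eta\|x-y\|^2$. Then
$$
H(x,y)=\eta\|x-y\|^2+S_T(\bar a(x)).
$$
Each $\nabla\bar a_j$ is $\eta$-Lipschitz. Since $U$ contains the signed basis vectors, $\|v_j\|_\infty\le s$. Hence $\|\nabla_i\bar a_j\|\le s\sqrt b+s\le2s\sqrt b$.

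By item 1 of Lemma 2, $\nabla_iH(\cdot,y)$ is Lipschitz along block $i$ with constant at most
$$
2\eta+\eta+\frac{8\ln d}{\delta}\,(2s\sqrt b)^2
\le\frac{34\,s^2b\ln d}{\delta}
=\frac{9792\,T^2\ln^2d}{n}\le\frac\kappa2 .
$$
For $h$ supported on block $i$, and $y$ optimal at $x$, it follows that
$$
g(x+h)\le H(x+h,y)\le g(x)+\langle\nabla g(x),h\rangle+\tfrac\kappa4\|h\|^2 .
$$
So $f$ has block smoothness constant at most $1+\kappa/2\le\kappa$.

### B.4 The answers are correct

Consider a query $(x,i)$ of round $k$, with recorded vectors $y,z$ and weights $\pi$.

**The current piece.** We have $Q_kx=Q_ky=0$ and $v_k^{(i)}=0$. By (8), $z$ maximizes $\langle\cdot,y\rangle$ over $Z_k$, with value $\|P_ky\|$. Therefore
$$
a_k(x,y)=\tilde a_k(x,y),\qquad
\nabla_ia_k(x,y)=2\eta(x-y)^{(i)},\qquad
2\eta(y-x)+\sigma_kz\in\partial_ya_k(x,y). \tag{12}
$$

**Later pieces.** Let $j>k$. The choice of $v_j$ and (10) give
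$$
\langle v_j,x-y\rangle-c_j(x-y)\le\delta/2 .
$$
The subspace $E_j$ lies in the range of $P_j$, and $Z_j$ lies in the unit ball of the range of $P_j-Q_j$. By the choice of $v_j$ and Cauchy–Schwarz,
$$
\begin{aligned}
\langle v_j,y\rangle+\sigma_j\max_{z'\in Z_j}\langle z',y\rangle
&\le s\|Q_jy\|+\sigma_j\|(P_j-Q_j)y\|\\
&\le\sqrt{s^2+\sigma_j^2}\;\|P_jy\|\\
&=\sigma_{j-1}\|P_jy\|\ \le\ \sigma_k\|P_ky\|.
\end{aligned}
$$
Adding these two estimates and using $j\ge k+1$ yields
$$
a_j(x,y)\le\tilde a_k(x,y)-\delta/2=a_k(x,y)-\delta/2 .
$$

By item 3 of Lemma 2, $H(x,y)=H_k(x,y)$, with the same weights $\pi$. Relations (7) and (12) then give $0\in\partial_yH(x,y)$, so $y$ minimizes $H(x,\cdot)$. By (11) and (12), the answer (9) is exactly $(f(x),\nabla_if(x))$.

The algorithm is deterministic, so when run on $f$ it makes these same queries and outputs $\hat x$.

### B.5 The output is suboptimal

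Put $V_k=v_1+\dots+v_k$ and
$$
\Phi_k=\sum_{j\le k}\sum_{z\in Z_j}e^{-\tau\langle z,V_k\rangle}.
$$
Every $z\in Z_k$ is orthogonal to $V_k$. The choice of $v_k$ therefore gives $\Phi_k\le(1+2/d)e^{\tau^2/d}\Phi_{k-1}+q$. Since $T\tau^2/d=3\ln d$,
$$
\Phi_T\le qT\,e^{2T/d}\,e^{T\tau^2/d}\le d^6 .
$$
Thus every recorded $z$ satisfies
$$
-\langle z,V_T\rangle\le\frac{6\ln d}{\tau}=s\sqrt T .
$$

Let $x^\circ=-V_T/(2T)$, so that $\frac12\|x^\circ\|^2=\frac1{8T}$. For every $j$,
$$
a_j(x^\circ,x^\circ)\le-\frac1{2T}+s\sqrt T\cdot\frac{s\sqrt T}{2T}-\delta\le-\frac1{4T}-\delta .
$$
Item 2 of Lemma 2 now gives
$$
f_*\le f(x^\circ)\le-\frac1{8T},\qquad f(0)\le H(0,0)\le-\frac{3\delta}4<0 .
$$

The point $\hat x$ is queried in round $T$, and $H_T\ge\tilde a_T\ge-T\delta$. Hence
$$
f(\hat x)\ge-T\delta=-\frac1{24T}\ge\frac{f_*}3 .
$$
It follows that $f(\hat x)-f_*\ge\frac23|f_*|>\frac12(f(0)-f_*)$. The algorithm fails, and so $N(\frac12)\ge qT$. ∎

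## C Proof of Theorem 2

We embed a tridiagonal quadratic of the kind used by Nesterov (2004). Let $m$ attain the maximum defining $\mathcal C$, and set
$$
q=\lceil m/2\rceil,\qquad T=\lfloor N/q\rfloor+1,\qquad\beta=\mu m\kappa_m/16 .
$$
Let $\xi\in(0,1)$ solve $\beta(1-\xi)^2=\mu\xi$, and put $c=\beta(1-\xi)/\xi$. For orthonormal vectors $v_1,\dots,v_T$, write $\alpha_k=\langle v_k,x\rangle$ and define
$$
f(x)=\frac\mu2\|x\|^2+\frac\beta2\sum_{k=2}^T(\alpha_k-\alpha_{k-1})^2+\frac{\beta(1-\xi)}2\alpha_T^2-c\,\alpha_1 .
$$

**The adversary.** Pad the algorithm with queries at its output to obtain $T$ rounds of $q$ queries. Choose $v_k$ after receiving the last query of round $k$ and before answering it.

Let $I_k$ consist of the blocks in $\{1,\dots,m\}$ that were not used by the first $q-1$ queries of the round. Then $|I_k|\ge m/2$. On each block $i\in I_k$, choose $v_k^{(i)}$ of norm $|I_k|^{-1/2}$, orthogonal to block $i$ of all query points so far and of all earlier $v_j$. This is possible because the block dimension is at least $2(N+n)\ge T(q+1)$. Set the other blocks of $v_k$ to zero.

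At a query of round $k$, we have $\alpha_j=0$ for all $j\ge k$. The value of $f$ is then determined by $v_1,\dots,v_{k-1}$. The gradient is $\mu x$ plus a combination of $v_1,\dots,v_k$ with known coefficients. For the first $q-1$ queries of the round, $v_k$ vanishes on the requested block. For the last one, $v_k$ has already been chosen. All queries can therefore be answered consistently with the final $f$.

**Smoothness.** The function is $\mu$-strongly convex. For $h$ supported on a block $i\le m$, orthogonality of the vectors $v_k^{(i)}$ gives
$$
\langle h,\nabla^2f\,h\rangle\le\mu\|h\|^2+4\beta\sum_k\langle v_k,h\rangle^2\le\Bigl(\mu+\frac{8\beta}m\Bigr)\|h\|^2\le L_m\|h\|^2\le L_i\|h\|^2 .
$$
On the other blocks the curvature is $\mu$. Hence Assumption 1 holds.

**The gap.** Let $x_\perp$ be the part of $x$ orthogonal to all $v_k$. Comparing coefficients shows that
$$
f(x)-f_*=\frac\mu2\|x_\perp\|^2+\frac c2(\alpha_1-1)^2+\frac\beta{2\xi}\sum_{k=2}^T(\alpha_k-\xi\alpha_{k-1})^2 .
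$$
In particular, $f(0)-f_*=c/2$. At the output we have $\alpha_T=0$, so
$$
-\xi^{T-1}=\xi^{T-1}(\alpha_1-1)+\sum_{k=2}^T\xi^{T-k}(\alpha_k-\xi\alpha_{k-1}).
$$
By Cauchy–Schwarz,
$$
\xi^{2T-2}\le2\bigl(f(\hat x)-f_*\bigr)\Bigl(\frac1c+\frac{\xi}{\beta(1-\xi)}\Bigr)=2\,\frac{f(\hat x)-f_*}{f(0)-f_*}\le2\varepsilon .
$$
Finally, $\ln(1/\xi)\le(1-\xi)/\sqrt\xi=4/\sqrt{m\kappa_m}$. Therefore
$$
N\ge q(T-1)\ge\frac m2\cdot\frac{\sqrt{m\kappa_m}}8\ln\frac1{2\varepsilon}=\frac{\mathcal C}{16}\ln\frac1{2\varepsilon}.\qquad∎
$$

## D Proofs for NestedCD

### D.1 A key lemma for the recursion

Call $F$ *$k$-admissible* if $F-f$ is a sum of terms $\frac\nu2\|\cdot-u\|^2$ whose weights $\nu\ge0$ total at most $2\lambda_k$. The routine $\mathrm{Prox}_k$ adds total weight at most $\frac43\lambda_k$, and $2\lambda_{k-1}+\frac43\lambda_k\le2\lambda_k$. By induction, $\mathrm{Step}_k$ and $\mathrm{Acc}_k$ receive $k$-admissible functions, and $\mathrm{Prox}_k$ receives $(k-1)$-admissible ones.

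**Lemma 4.** On such inputs, each routine of level $k$ changes its starting point only within $\mathcal X_k$, and the following statements hold.

(a) If $(x,g,w)=\mathrm{Step}_k(F,y)$, then for all $u\in y+\mathcal X_k$,
$$
F(u)\ge F(x)+\langle g,u-y\rangle+\frac{\|g\|^2}{8\lambda_k}.
$$

(b) If $x_K=\mathrm{Acc}_k(F,x_0,K)$, then for all $u\in x_0+\mathcal X_k$,
$$
F(x_K)-F(u)\le\frac{8\lambda_k\|x_0-u\|^2}{K^2}.
$$

(c) If $k\ge2$ and $w=\mathrm{Prox}_k(F,y)$, then
$$
\langle\nabla_{\ge k}F(w),\,y-w\rangle\ge\frac{\|\nabla_{\ge k}F(w)\|^2}{2\lambda_{k-1}}.
$$

*Proof.* The claim about $\mathcal X_k$ follows from the updates. We prove (a)–(c) by downward induction on $k$.

**Part (a).** Write $g=g'+g''$, where $g''$ is supported on the groups after $G_k$. By (c) at level $k+1$,
$$
\langle g,y-w\rangle=\langle g'',y-w\rangle\ge\frac{\|g''\|^2}{2\lambda_k}.
$$
For $k=r$ this holds because $w=y$ and $g''=0$.

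By Lemma 1 and admissibility, $F$ is $3\lambda_k$-smooth along $G_k$. Hence $F(w)\ge F(x)+\|g'\|^2/(8\lambda_k)$. Substituting both estimates into
$$
F(u)\ge F(w)+\langle g,u-y\rangle+\langle g,y-w\rangle
$$
proves (a).

**Part (b).** Put $A_j=j(j+1)/2$, so that $A_jy_j=A_{j-1}x_{j-1}+jz_{j-1}$. Add (a) at $x_{j-1}$ and at $u$, with weights $A_{j-1}$ and $j$. This gives
$$
\begin{aligned}
A_j\bigl(F(x_j)-F(u)\bigr)-A_{j-1}\bigl(F(x_{j-1})-F(u)\bigr)
&\le j\langle g_j,z_{j-1}-u\rangle-\frac{A_j\|g_j\|^2}{8\lambda_k}\\
&\le4\lambda_k\bigl(\|z_{j-1}-u\|^2-\|z_j-u\|^2\bigr),
\end{aligned}
$$
where the last line uses $A_j\ge j^2/2$. Summing over $j$ proves (b).

**Part (c).** Let $u_j^*$ minimize $F_j$ over $y+\mathcal X_k$. Put $R=\|y-u_1^*\|$, $\lambda=\lambda_{k-1}$ and $\theta=1/64$.

Since $F_j$ is $\nu_j$-strongly convex, (b) gives
$$
\|u_j-u_j^*\|\le\theta\|u_{j-1}-u_j^*\|.
$$
For $j\ge2$, adding $F_j(u_j^*)\le F_j(u_{j-1}^*)$ and $F_{j-1}(u_{j-1}^*)\le F_{j-1}(u_j^*)$ gives $\|u_{j-1}-u_j^*\|\le\|u_{j-1}-u_{j-1}^*\|$. Consequently,
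$$
\|u_j-u_j^*\|\le\theta^jR,\qquad\|u_j-u_{j-1}\|\le2\theta^{j-1}R .
$$

Consider the final call to Step, for which $g=\nabla_{\ge k}F_J(w)$. Applying (a) at the minimizer $u_J^*$ gives
$$
\|g\|\le8\lambda_k\|u_J-u_J^*\|\le8\nu_J\theta^JR\le\lambda R/8 .
$$
Strong convexity then gives $\|w-u_J^*\|\le8\theta^JR$. Hence, for $1\le j\le J$,
$$
\|w-u_{j-1}\|\le9\theta^JR+\sum_{t=j}^J2\theta^{t-1}R\le3\theta^{j-1}R .
$$
Removing all the added quadratics except the first, we obtain
$$
\|\nabla_{\ge k}F_1(w)\|\le\|g\|+\sum_{j=2}^J\nu_j\|w-u_{j-1}\|
\le\lambda R\Bigl(\frac18+3\sum_{j\ge2}16^{-(j-1)}\Bigr)\le\frac{\lambda R}2 .
$$
Since $F_1$ is $\lambda$-strongly convex, $\|w-u_1^*\|\le R/2$, and so $\|w-y\|\ge R/2$. Therefore
$$
\|\nabla_{\ge k}F(w)+\lambda(w-y)\|\le\lambda\|w-y\|.
$$
Squaring this inequality proves (c). ∎

### D.2 Proof of Theorem 3

By Lemma 4(b) and strong convexity, one outer repetition multiplies the gap by at most
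$$
\frac{8\lambda_1}{36\lambda_1/\mu}\cdot\frac2\mu=\frac49<\frac12 .
$$
This proves (3).

One call to $\mathrm{Prox}_k$ makes
$$
1+256\sum_{j=1}^J2^{J-j}\le512\sqrt{\lambda_k/\lambda_{k-1}}
$$
calls to $\mathrm{Step}_k$. One outer repetition therefore makes at most $6\cdot512^{k-1}\sqrt{\lambda_k/\mu}$ calls to $\mathrm{Step}_k$.

Queries occur only in line 2 of Step. A block of $G_k$ is queried there once in each call of level $l\le k$. Its count per repetition is thus at most
$$
\sum_{l\le k}6\cdot512^{l-1}\sqrt{\lambda_l/\mu}\le512^k\sqrt{\lambda_k/\mu}.\qquad∎
$$

### D.3 Proof of Theorem 4

Set
$$
B=2^{\lceil3\sqrt{\log_2n}\,\rceil},\qquad r=\lfloor\log_Bn\rfloor+1,
$$
and let $D$ be the power of two in $[2\mathcal C,4\mathcal C)$. Define
$$
G_k=\{j\le n:\ B^{r-k}\le j<B^{r-k+1}\},\qquad\lambda_k=\mu\,\bigl(D/B^{r-k}\bigr)^2 .
$$

We first check (5). For $k\ge2$, the ratio $\lambda_k/\lambda_{k-1}$ equals $B^2$. Since $B^{r-1}\le n\le\mathcal C$, the ratio $\lambda_1/\mu$ is also a power of four and is at least four. Because $\kappa_j\le\mathcal C^2/j^3$,
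$$
\sum_{j\in G_k}L_j\le\mu\mathcal C^2\sum_{j\ge B^{r-k}}j^{-3}\le\frac{3\mu\mathcal C^2}{2B^{2(r-k)}}\le\lambda_k .
$$

By Theorem 3, the number of queries per outer repetition is at most
$$
\sum_{k=1}^rB^{r-k+1}\cdot512^k\cdot\frac{D}{B^{r-k}}\le8B\cdot512^r\,\mathcal C\le2^{13+6\sqrt{\log_2n}}\,\mathcal C .
$$
The last step uses $B\le2^{1+3\sqrt{\log_2n}}$ and $r\le1+\frac13\sqrt{\log_2n}$. ∎
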